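# A Short Proof of Stability, Convergence Rate, and Error Probability Bounds for the Asynchronous 1D Heat Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel solvers can avoid idle time by computing with outdated data. Lee, Bhattacharya, and Gupta modeled such a solver as a switched linear system. They considered the explicit scheme for the one-dimensional heat equation with constant Dirichlet data, mesh ratio $0<r\le 1/2$, and bounded delays. Their analysis states convergence to the synchronous steady state, a rate for the expected error, and finally a bound on the error probability.

We derive all three results from one inequality, proved by a single induction. It bounds the error along every switching sequence by the powers of the most delayed mode, with constant $\sqrt2$ for every grid and buffer size. The original rates follow with explicit constants and with no assumption on the distribution of the delays.

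## I. Introduction

When a finite-difference computation is divided among many processing elements (PEs), each PE spends time waiting for its neighbors. An asynchronous scheme proceeds instead with the values already in its buffer [1]. Lee, Bhattacharya, and Gupta [2] described this process, for the 1D heat equation, as a switched system with one mode for each pattern of delays. There are exponentially many modes, so they sought bounds involving only the most delayed one. Their final theorem, on the error probability, is reached through spectral decompositions of all modes, Lyapunov functions for the modes and their average, and a Kronecker lifting for second moments. The later note [3] refers to [2] for proofs.

Two classical methods also apply to this scheme, and either gives stability. The first uses weighted maximum norms [4], [5], [6]. One constructs a positive weight vector that the iteration strictly decreases, and then solves scalar equations for a rate. To recover the bounds of [2], one must still relate that rate to the most delayed mode and change norms, at a cost depending on the weights. The second method uses monotone trajectories as upper bounds [7], [8], [9]. It is the closest to this paper. In particular, our comparison and limit arguments are discrete-time forms of those in [9, Lemma 2 and Theorem 1], and we claim no novelty for them.

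The simplification comes from the choice of the comparison trajectory. Up to sign, ours is a sum of two columns of the $k$th power of the most delayed error matrix. The stability argument therefore already bounds the error by the quantity used in [2], and no weights, eigenvectors, or moment equations are needed. For constant Dirichlet data, $0<r\le1/2$, and bounded delays, we obtain a) *stability* [2, Proposition 4.1]; b) the *convergence rate* [2, Remark 5.1]; and c) the *error probability bound* [2, Theorem 6.1], which we regard as the main theorem. No result of [2] is used. In particular, the auxiliary matrix inequality [2, Theorem 5.1] is bypassed. We recover that inequality only up to a factor of 4, which does not affect a)–c).

Sections II and III describe the scheme and its modes. Section IV proves stability and the basic inequality. Sections V and VI deduce the rate and the error probability. Section VII gives an example, and Section VIII concludes.

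## II. Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the vector of ones. Absolute values and inequalities of vectors are entrywise. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\max}$ is the largest eigenvalue.

The equation $\partial_t u=\alpha\,\partial_x^2u$ is discretized on $M\triangleq Nn\ge3$ grid points, with $n$ consecutive points in each of $N$ PEs. As in [2], we assume throughout that
$$0<r\triangleq\alpha\,\Delta t/\Delta x^2\le 1/2 .$$
For $k\ge0$ and $1<i<M$, the asynchronous scheme is
$$u_i(k+1)=r\,u_{i-1}(k-d_i^-)+(1-2r)\,u_i(k)+r\,u_{i+1}(k-d_i^+).$$
The end values $u_1$ and $u_M$ are held fixed. The delays $d_i^\pm$ may change at every step. A delay is zero if the neighbor lies in the same PE. Otherwise it belongs to $\{0,\dots,q-1\}$, where $q\ge1$ is the buffer length.

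## III. A Switched System Approach

Let $X(k)\in\mathbb R^{Mq}$ stack the temperature profiles at times $k,k-1,\dots,k-q+1$. The initial state $X(0)$ is an arbitrary given vector. We write $x=(x^0,\dots,x^{q-1})$, where $x^l\in\mathbb R^M$ is the block of age $l$. Each pattern of delays defines a mode $W_j$, $j=1,\dots,m$, by
$$(W_jx)^0_i=r\,x_{i-1}^{d_i^-}+(1-2r)\,x_i^0+r\,x_{i+1}^{d_i^+},\qquad 1<i<M,\tag{1}$$
$$(W_jx)^0_i=x^0_i,\qquad i=1,M,\tag{2}$$
$$(W_jx)^l=x^{l-1},\qquad 1\le l<q.\tag{3}$$
The scheme becomes $X(k+1)=W_{\sigma_k}X(k)$, with switching sequence $\{\sigma_k\}$. Every $W_j$ has nonnegative entries and satisfies $W_j\mathbf 1=\mathbf 1$. The index $m$ denotes the *most delayed mode*, in which every delay takes its largest allowed value.

Let $\Psi$ interpolate linearly between the two current end values:
$$(\Psi x)^l_i\triangleq\frac{M-i}{M-1}\,x^0_1+\frac{i-1}{M-1}\,x^0_M .$$
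This is the matrix $v_1s_1+v_2s_2$ of [2]. Define
$$X_{ss}\triangleq\Psi X(0),\qquad e(k)\triangleq X(k)-X_{ss},\qquad \tilde W_j\triangleq W_j-\Psi .$$
Each mode preserves the current end values, and it fixes any state whose blocks all equal one affine profile. Hence $\Psi W_j=W_j\Psi=\Psi^2=\Psi$. It follows that $e(k+1)=W_{\sigma_k}e(k)$ and, for $k\ge1$,
$$\tilde W_m^k=W_m^k-\Psi,\qquad e(k)=\tilde W_{\sigma_{k-1}}\cdots\tilde W_{\sigma_0}X(0).\tag{4}$$

## IV. Stability

In a rod that is cooling everywhere, older readings are hotter, so the most delayed mode cools it most slowly. The following proof compares every error with such a rod.

**Theorem 1.** *For the scheme of Section II, every initial state, and every switching sequence, $X(k)\to X_{ss}$ and*
$$\|e(k)\|\le\sqrt2\,\|\tilde W_m^k\|\,\|e(0)\|,\qquad k\ge0.\tag{5}$$

*Proof.* Let $b$ have entries $b^0_1=b^0_M=1$ and zeros elsewhere, and put
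$$z(k)\triangleq W_m^k(\mathbf 1-b)=\mathbf 1-W_m^kb .$$
The first expression shows that $z(k)\ge0$. By (2) and nonnegativity, $W_mb\ge b$. Multiplying by $W_m^k$ gives
$$W_mz(k)=z(k+1)\le z(k).$$
In the rows (3), this inequality reads $z^{l-1}(k)\le z^l(k)$, so older blocks are larger. By (1), therefore, $W_jz(k)\le W_mz(k)=z(k+1)$ for every $j$.

With $c\triangleq\|e(0)\|_\infty$, we claim that
$$|e(k)|\le c\,z(k).\tag{6}$$
This holds for $k=0$, because $e(0)$ vanishes where $b$ equals one. If it holds for $k$, then
$$|e(k+1)|\le W_{\sigma_k}|e(k)|\le c\,W_{\sigma_k}z(k)\le c\,z(k+1).$$

Since $\Psi b=\mathbf 1$, equation (4) gives
$$z(k)=-\tilde W_m^k\,b,\qquad k\ge1.\tag{7}$$
As $\|b\|=\sqrt2$ and $c\le\|e(0)\|$, (6) and (7) prove (5) for $k\ge1$. The case $k=0$ is trivial.

Finally, $z(k)$ is nonnegative and nonincreasing, so it converges to a fixed point of $W_m$. By (3), all blocks of the limit equal one profile $w$. By (1) and $r>0$, we have $w_{i-1}-2w_i+w_{i+1}=0$, so $w$ is affine. By (2), its end values are those of $z^0(0)$, which are zero. Thus $w=0$, and (6) gives $e(k)\to0$. ∎

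**Remark 1.** The comparison (6) is attained. For $X(0)=-b$ and $\sigma_k\equiv m$, one has $e(k)=z(k)$ for all $k$.

## V. Convergence Rate

It remains to estimate the powers of a single matrix. Theorem 1 with $\sigma_k\equiv m$, together with (4), shows that $\tilde W_m^k\to0$. Some power then has norm below one, so the decay is geometric. Hence $P_m\triangleq\sum_{k\ge0}(\tilde W_m^k)^\top\tilde W_m^k$ converges, and it is the unique solution of
$$\tilde W_m^\top P_m\tilde W_m-P_m=-I .$$

**Theorem 2.** *Let $p\triangleq\lambda_{\max}(P_m)$. For the scheme of Section II and every switching sequence,*
$$\|e(k)\|^2\le 2p\Big(1-\frac1p\Big)^k\|e(0)\|^2,\qquad k\ge0.\tag{8}$$
*Under any random switching, the same bound holds for $\|\mathbb E[e(k)]\|^2$.*

*Proof.* Since $I\preceq P_m\preceq pI$, we have $\tilde W_m^\top P_m\tilde W_m=P_m-I\preceq(1-1/p)P_m$. Iterating,
$$(\tilde W_m^k)^\top\tilde W_m^k\preceq(\tilde W_m^k)^\top P_m\tilde W_m^k\preceq p\,(1-1/p)^kI .$$
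Now apply (5). For the mean, use $\|\mathbb E[e(k)]\|\le\mathbb E\|e(k)\|$. ∎

This is the rate stated in [2, Remark 5.1] for the mean under i.i.d. switching. The strict inequality written there follows by enlarging the constant, whenever the right side is nonzero.

**Remark 2** (not used elsewhere). Let $\Lambda\triangleq\sum_j\pi_j\tilde W_j$, where $\pi_j$ are the mode probabilities under i.i.d. switching. To reach the rate, [2, Theorem 5.1] asserts that some positive definite $P$ and some $j$ satisfy $\Lambda^\top P\Lambda-P\preceq-\varepsilon_jI$. Here $\varepsilon_j\triangleq\lambda_{\max}(P)/\lambda_{\max}(P_j)$, and $P_j$ is defined like $P_m$. The argument printed there treats the failure of $\preceq$ as the reverse strict inequality, which is not valid for matrices. We neither prove nor refute that assertion, but it does hold with $\varepsilon_m/4$ in place of $\varepsilon_j$.

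To see this, take $X(0)=x$. Each entry of $e(0)$ is either zero or a combination of three distinct entries of $x$ with coefficients $1,-t,-(1-t)$, where $0\le t\le1$. Thus $\|e(0)\|_\infty^2\le2\|x\|^2$. For $k\ge1$, (4) gives $\Lambda^kx=\mathbb E[e(k)]$, so (6) and (7) yield
$$\|\Lambda^kx\|^2\le2\|x\|^2\,\|\tilde W_m^kb\|^2 .$$
This also holds for $k=0$. Summing over $k$, the matrix $P\triangleq\sum_{k\ge0}(\Lambda^k)^\top\Lambda^k$ satisfies $\lambda_{\max}(P)\le2\,b^\top P_mb\le4p$. Hence $\Lambda^\top P\Lambda-P=-I\preceq-(\varepsilon_m/4)I$.

## VI. Error Analysis

Let an integer $k_0\ge1$ and positive constants $c_0,c_1$ satisfy
$$\|\tilde W_m^k\|^4\le c_0\quad(0\le k<k_0),\qquad\|\tilde W_m^{k_0}\|^4\le c_1<1.\tag{9}$$
Such constants exist because $\tilde W_m^k\to0$. Any constants admitted by [2, Theorem 6.1] satisfy (9).

**Theorem 3.** *Consider the scheme of Section II with constants as in (9). For $\epsilon>0$ and $k\ge0$, put*
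$$\theta\triangleq1-\frac{1-c_1}{k_0c_0},\qquad K\triangleq2\sqrt{\frac{c_0}{c_1}},\qquad\beta\triangleq\frac K\epsilon\,\theta^{k/2}\,\|e(0)\|^2 .$$
*Then $\|e(k)\|^2\le\epsilon\beta$ for every switching sequence. Consequently, under any random switching,*
$$\mathbf{Pr}\big(\|e(k)\|^2>\epsilon\big)\le\min(1,\beta),\tag{10}$$
*and this probability is zero whenever $\beta\le1$.*

*Proof.* Taking $k=0$ in (9) gives $c_0\ge1$, so $0<\theta<1$. Bernoulli's inequality gives
$$\theta^{k_0}\ge1-\frac{1-c_1}{c_0}\ge c_1 .$$
Write $k=ak_0+s$ with integers $a\ge0$ and $0\le s<k_0$. By submultiplicativity,
$$\|\tilde W_m^k\|^4\le c_0c_1^a\le\frac{c_0}{c_1}\,\theta^{(a+1)k_0}\le\frac{c_0}{c_1}\,\theta^k .$$
Inserting this in (5) yields $\|e(k)\|^2\le\epsilon\beta$. If $\beta\le1$, the event in (10) is empty. If $\beta>1$, (10) is trivial. ∎

In [2, Theorem 6.1], the factor $\|e(0)\|^2$ in $\beta$ is replaced by $\sqrt n\,\|y(0)\|$, where $y(0)\triangleq\mathrm{vec}\big(e(0)e(0)^\top\big)$, and $K$ is unspecified. Since $\|y(0)\|=\|e(0)\|^2$ and $n\ge1$, Theorem 3 contains that theorem in full.

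## VII. Example

The simulations in [2] use $N=100$, $n=1$, $q=3$, and $r=1/2$, which gives $3^{196}$ modes. Here the comparison trajectory can be bounded by hand.

Let $h(k)\in[0,1]^{98}$ collect the interior entries of $z^0(k)$. By (1)–(3), $h(k+3)=Bh(k)$ for $k\ge0$, where $B$ has $1/2$ next to the diagonal and zeros elsewhere. This symmetric matrix has eigenvalues $\cos(j\pi/99)$, $j=1,\dots,98$, so $\|B\|=\cos(\pi/99)$. For $k\ge2$, the vector $z(k)$ consists of $h(k)$, $h(k-1)$, $h(k-2)$, and zeros. Thus (6) gives, for every switching sequence,
$$\|e(k)\|\le\sqrt{294}\,\Big(\cos\frac{\pi}{99}\Big)^{\lfloor(k-2)/3\rfloor}\|e(0)\|_\infty,\qquad k\ge2 .$$

## VIII. Conclusions

For the asynchronous 1D heat scheme with constant Dirichlet data, $0<r\le1/2$, and bounded delays, one trajectory of the most delayed mode dominates every error, up to scaling. That trajectory equals $-\tilde W_m^kb$ for $k\ge1$, where $\|b\|=\sqrt2$. The stability, rate, and error probability results of [2] therefore reduce to elementary facts about one matrix, and they hold for arbitrary switching.
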